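# Same gradients, any loss: how far FACT can explain the Neural Feature Ansatz in kernel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Feature Machines (RFM) learn a kernel metric by iterating one of two updates. One uses the Average Gradient Outer Product (AGOP). The other uses the Features at Convergence Theorem (FACT), which expresses stationarity of the regularized loss. It has been proposed that the first update is a proxy for the second. We show that, for the Laplace and Gaussian kernels, no such principle holds without assumptions on the data. Any dataset can be enlarged so that its loss, as a function of the metric, approximates any prescribed smooth function plus a constant, while its predictor and its AGOP (up to a fixed scalar) change arbitrarily little. The added points lie within radius $O(R)$ and carry total squared gradient $O(R^{-2})$, and we prove a matching lower bound. As a consequence, AGOP-based RFM can converge to an essentially worst metric while FACT-based RFM finds the best. In the other direction, FACT-based RFM can converge to a point where the two sides of FACT have correlation $-1$.

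## 1 Introduction

Two formulas have been proposed for the features $M=W^\top W$ that a trained model learns. The Neural Feature Ansatz (NFA) [2] says that $M$ is proportional to a power of the AGOP. The Features at Convergence Theorem of Boix-Adserà, Mallinar, Simon and Belkin [1] gives a different formula, which holds at every critical point of the loss with weight decay. Iterating either formula in a kernel machine gives a learning algorithm, called NFA-RFM or FACT-RFM.

The two algorithms behave alike in the experiments of [1]. To explain this, Section 5 of that paper shows that for inner-product kernels the updates differ only in a measure of similarity between data points. This suggests that NFA-RFM implicitly minimizes the regularized loss. The same paper constructs a two-layer network whose minimizers violate the NFA. That example does not concern kernel machines or their iterations, so it leaves the following question open.

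*If we know the AGOP of a kernel machine at every metric, what do we know about its FACT and its loss?*

**Our main result is that, for the Laplace and Gaussian kernels, knowing the AGOP up to scale and to any finite precision places no restriction on the shape of the loss.** These are the kernels used in the tabular and sparse parity experiments of [1]. We prove the following.

1. **FACT obeys two constraints.** It is $M$ times a gradient field, and its size is bounded in terms of the AGOP, the labels and the radius of the data; see Section 3.

2. **The first constraint is complete and the second is sharp.** Every gradient field is approximated by a dataset whose predictor is almost flat at all its inputs. Adding such a dataset to any other rewrites the loss and preserves the AGOP up to scale; see Section 4.

3. **Either algorithm can succeed where the other fails.** Their limits can be prescribed independently. NFA-RFM can end at a near-maximizer of the loss, and FACT-RFM can end at a point with $\mathsf{FACT}=-W^\top W$; see Section 5.

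Section 6 gives a simpler, pointwise separation for the exponential inner-product kernel.

### 1.1 Related literature

**RFM as an optimization method.** Linear RFM is a form of iteratively reweighted least squares [3]. In regularized multi-output regression it converges to the minimizer of a smoothed trace-norm objective [4]. For nonlinear kernels, links between the AGOP and descent on the loss were proposed in [5] and [1]. Statistical guarantees such as [8] assume a multi-index model and are consistent with our results.

**Counterexamples to the NFA.** Theorem 6.1 of [1] and the examples of Tansley, Massart and Cartis [7] exhibit particular networks at which the NFA fails. We start from an arbitrary dataset and control both sides as functions of the metric. In Section 5 we borrow from [1] the idea of placing most of the data on a few points in order to control the AGOP.

**The landscape of kernel learning.** The closest work is that of Li and Ruan [6]. They derive the first variation of the kernel ridge loss in the metric, show that distant clusters decouple, and build one-dimensional examples with several local minima. They also name the relation between the AGOP and this landscape as an open direction. We show that in every dimension all smooth landscapes can be approximated, independently of the AGOP. A universality result of a different kind, for low-dimensional slices of deep network losses, appears in [9].

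## 2 Setup and background

**Kernels.** For a positive definite $d\times d$ matrix $M$, let $K_M(z)=\kappa(\sqrt{z^\top Mz})$. We make three assumptions:

- $\kappa:[0,\infty)\to(0,1]$ is smooth and nonincreasing, with $\kappa(0)=1$;
- $\kappa$ and each of its derivatives decay exponentially;
- $K_M(x-x')$ is a positive semidefinite kernel.

The Laplace and Gaussian kernels qualify at every bandwidth. We set $\nabla_xK_M(0)=0$, which for the Laplace kernel is the symmetric derivative.

Fix any $\ell>1$ and let $\mathcal K=\{M:\ell^{-1}I\preceq M\preceq \ell I\}$. We write $\|\cdot\|_r$ for the $C^r$ norm in the variable $M\in\mathcal K$. A *smooth function of $M$* means one that is smooth on the positive definite cone. For every $r$,

$$\|K_M(z)\|_r+\|\nabla_xK_M(z)\|_r\le Ce^{-c|z|}.\tag{2.1}$$

**Kernel machines.** For a dataset $D=(x_i,y_i)_{i\le n}$ with real labels and kernel matrix $\mathbf K$, let

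$$\alpha=(\mathbf K+\mu I)^{-1}y,\qquad f_{D,M}(x)=\sum_j\alpha_jK_M(x-x_j).$$

The ridge $\mu>0$ equals $n\lambda$ in the notation of [1]. It is arbitrary, and outside Section 6 we hold it fixed when points are added. Define

$$\Phi_D(M)=y^\top\alpha,\qquad L_D(M)=\Phi_D(M)+\operatorname{tr}M.$$

Then $L_D$ is a multiple of the training loss with weight decay:

$$\frac\lambda2L_D(W^\top W)=\min_f\ \frac1{2n}\sum_i(f(x_i)-y_i)^2+\frac\lambda2\left(\|f\|_{\mathrm{RKHS}}^2+\|W\|_F^2\right).$$

Since $y_i-f(x_i)=\mu\alpha_i$, the matrices compared in [1] are

$$\mathsf{FACT}=\sum_i\alpha_i\nabla_xf(x_i)x_i^\top,\qquad \mathsf{AGOP}=\frac1n\mathsf{GOP},\qquad \mathsf{GOP}=\sum_i\nabla_xf(x_i)\nabla_xf(x_i)^\top.$$

**Recursive Feature Machines.** All algorithms start from $M=I$. NFA-RFM iterates $M\leftarrow\mathsf{AGOP}^s$ for some $s>0$. The two versions of FACT-RFM in [1] iterate

$$M\leftarrow(\mathsf{FACT}\cdot\mathsf{FACT}^\top)^{1/2}\qquad\text{or}\qquad M\leftarrow(\mathsf{FACT}\cdot M^2\cdot\mathsf{FACT}^\top)^{1/4}.\tag{2.2}$$

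We will use a finite-sample form of the decoupling studied in [6].

**Lemma 2.1 (Distant datasets add).** *Translate finitely many fixed datasets so that their mutual distances tend to infinity. Then $\Phi$ and $\mathsf{GOP}$ of the union converge, in every norm $\|\cdot\|_r$, to the sums of those of the parts. The predictor of the union minus the sum of the translated predictors tends to zero uniformly on $\mathbb R^d\times\mathcal K$.*

*Proof.* By (2.1), the kernel entries and kernel gradients between different parts tend to zero with all their $M$-derivatives. The entries within each part do not change, and $(\mathbf K+\mu I)^{-1}$ has norm at most $1/\mu$. Hence $\alpha$ converges in $\|\cdot\|_r$ to the concatenation of the separate coefficient vectors. The claims follow. ∎

## 3 FACT obeys two constraints

**Proposition 3.1.** *For every dataset and every $M\succ0$:*

*(a) $\mathsf{FACT}=-M\nabla_M\Phi=M-M\nabla_ML$.*

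*(b) If the inputs lie in a ball of radius $R$, then $\mu^2\|\mathsf{FACT}\|_F^2\le R^2|y|^2\operatorname{tr}\mathsf{GOP}$.*

*Proof.* Let $z_{ij}=x_i-x_j$. The function $\nabla_xK_M$ is odd and satisfies $\nabla_xK_M(z)z^\top=2M\nabla_MK_M(z)$. Therefore

$$\mathsf{FACT}=\frac12\sum_{i,j}\alpha_i\alpha_j\nabla_xK_M(z_{ij})z_{ij}^\top=M\sum_{i,j}\alpha_i\alpha_j\nabla_MK_M(z_{ij})=-M\nabla_M\Phi.$$

In particular, $\mathsf{FACT}$ is translation invariant, so in (b) we may center the ball at the origin. Cauchy–Schwarz gives $\|\mathsf{FACT}\|_F\le R|\alpha|(\operatorname{tr}\mathsf{GOP})^{1/2}$, and $|\alpha|\le|y|/\mu$. ∎

Part (a) is the first-variation calculation behind [1] and [6]. Part (b) says that a nonzero FACT must leave some trace in the gradients. We next show that this trace can be as small as (b) allows, whatever the loss is.

## 4 The loss can be rewritten without changing the gradients

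**Theorem 4.1 (Flat datasets with prescribed FACT).** *Let $\Psi$ be any smooth real function of $M$, and fix an integer $r\ge0$ and $\epsilon>0$. There are constants $c_0,C$ such that, for every large $R$, some dataset with $|x_i|\le CR$ and $|y|\le C$ satisfies*

$$\|\Phi-\Psi-c_0\|_r\le\epsilon,\qquad\|\mathsf{FACT}+M\nabla_M\Psi\|_r\le\epsilon,$$

$$\|\mathsf{GOP}\|_r\le CR^{-2},\qquad\sup_{x\in\mathbb R^d,\,M\in\mathcal K}|f_M(x)|\le CR^{-1/2}.$$

The third bound is on the sum of the gradient outer products, so it does not come from averaging over many points. Our main result follows.

**Theorem 4.2 (Same gradients, any loss).** *Let $D$ be any dataset and $V$ any smooth real function of $M$. For every $r$ and $\epsilon>0$, there are a finite dataset $D^+\supseteq D$ and a constant $c_0$ such that*

$$\|L_{D^+}-V-c_0\|_r\le\epsilon,\qquad\|\mathsf{FACT}_{D^+}-(M-M\nabla_MV)\|_r\le\epsilon,$$

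$$\|\mathsf{GOP}_{D^+}-\mathsf{GOP}_D\|_r\le\epsilon,\qquad\sup_{x\in\mathbb R^d,\,M\in\mathcal K}|f_{D^+,M}(x)-f_{D,M}(x)|\le\epsilon.$$

*Proof.* Apply Theorem 4.1 to $\Psi=V-L_D$, with order $r+1$, a smaller tolerance, and $R$ large. Place the resulting dataset far from $D$. Lemma 2.1 and Proposition 3.1(a) give the four bounds. ∎

**Remark 4.3 (Optimality).** A smooth matrix field is a locally uniform limit of FACT maps if and only if it has the form $-M\nabla_M\Psi$. Sufficiency is Theorem 4.1. Necessity follows from Proposition 3.1(a), because locally uniform limits of gradient fields on a convex domain are gradient fields.

The rate $R^{-2}$ is also optimal. If $\nabla_M\Psi$ is nonzero at some point of $\mathcal K$ and $\epsilon$ is small, Proposition 3.1(b) forces $\operatorname{tr}\mathsf{GOP}=\Omega(R^{-2})$ at that point.

**Remark 4.4 (Scale of the AGOP).** Adding points changes the factor $1/n$ in the AGOP. This factor does not depend on $M$. It affects neither the NFA, which is a proportionality, nor any version of NFA-RFM that normalizes its iterates. Section 5 handles the unnormalized update.

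**Remark 4.5 (Landscapes).** Nondegenerate critical points persist under $C^2$ approximation. Thus the kernel learning loss can have any finite number of them, with prescribed indices, arbitrarily near prescribed positive definite matrices.

**Proof intuition for Theorem 4.1.** Put the inputs on a lattice $\Lambda$ and label them by a homomorphism $\chi:\Lambda\to\{\pm1\}$, such as a checkerboard. Every input is then a center of symmetry, so the predictor has zero gradient there for every $M$. The loss per point still depends on $M$. It is

$$g_{\Lambda,\chi}(M)=\frac1{\mu+\vartheta_{\Lambda,\chi}(M)},\qquad\vartheta_{\Lambda,\chi}(M)=\sum_{z\in\Lambda}\chi(z)K_M(z).\tag{4.1}$$

Tapering the labels over a distance $R$ makes the dataset finite and creates total squared gradient $O(R^{-2})$.

Losses of distant lattices add, so it remains to approximate $\Psi$, up to a constant, by a combination of the functions (4.1). The difficulty is that the coefficients must be nonnegative. We induct on the rank $k$ of the lattice. After removing terms of lower rank, a weighted average of (4.1) over lattices is a multiple of a monomial in the Cholesky diagonal of the restricted metric. We find weights for which constant labels and nonconstant labels give multiples of opposite sign. Both signs of each such monomial are then available, and these monomials, taken in all bases, generate every polynomial. Appendix A gives the proof.

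## 5 Either RFM can succeed where the other fails

We now apply Theorem 4.1 to the updates exactly as they are stated in [1].

**Theorem 5.1 (Separation of the algorithms).** *Fix $s,\epsilon>0$ and matrices $A,B$ in the interior of $\mathcal K$, with $B\notin\{I,A\}$. There are two datasets with the following properties. On each of them, NFA-RFM converges to a matrix $B'$ within $\epsilon$ of $B$, and both versions of FACT-RFM converge to a matrix $A'$ within $\epsilon$ of $A$. Moreover:*

*(a) On the first, $A'$ is the unique minimizer of $L$ on $\mathcal K$, while $L(B')\ge\max_{\mathcal K}L-\epsilon$ and $L(B')\ge L(A')+1/\epsilon$.*

*(b) On the second, $L(B')\le\min_{\mathcal K}L+\epsilon$, while $\mathsf{FACT}(A')=-A'$ and $L(A')\ge L(B')+1/\epsilon$.*

For $d\ge2$ and large $\ell$, the matrices $A$ and $B$ can be nearly orthogonal. The two algorithms then learn nearly uncorrelated features from the same data.

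Part (b) is a limitation of FACT-RFM itself. Every solution of $\mathsf{FACT}=M$ is a fixed point of (2.2), but the converse fails, even for the limit reached from the standard initialization.

**Proof intuition.** We first build data whose AGOP is nearly the constant $B^{1/s}$. We then use Theorem 4.1 to make the loss a quadratic bowl centered at $A$, with a tall peak at $B$. For (b), we use the fact that the updates (2.2) do not change when $\mathsf{FACT}$ changes sign. Appendix B gives the proof.

## 6 A pointwise separation for the exponential inner-product kernel

For the kernel $e^{x^\top Mx'}$, Proposition 5.1 of [1] gives

$$\mathsf{FACT}\cdot M=\sum_{i,j}\alpha_i\alpha_je^{x_i^\top Mx_j}Mx_ix_j^\top M.\tag{6.1}$$

This matrix is positive semidefinite, so Theorem 4.2 cannot hold for this kernel. At any one metric, however, the matrix can be increased at will. Here we keep $\lambda$ fixed.

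**Proposition 6.1.** *Fix a dataset $D$, $\lambda>0$, $M_0\in\mathcal K$, $S\succeq0$ and $\epsilon>0$. For the kernel $e^{x^\top Mx'}$, there is a dataset whose AGOP is within $\epsilon$ of $\mathsf{AGOP}_D$ throughout $\mathcal K$, and whose $\mathsf{FACT}(M_0)M_0$ is within $\epsilon$ of $\mathsf{FACT}_D(M_0)M_0+S$.*

*Proof.* Diagonalizing $M_0^{-1/2}SM_0^{-1/2}$ gives $S=\sum_{l=1}^dc_lM_0u_lu_l^\top M_0$, where $c_l\ge0$ and the $u_l$ are $M_0$-orthonormal. Put $\beta_l=\sqrt{c_l}\,e^{-t^2/2}/t$. Take $N$ copies of $D$, and add each input $tu_l$ once, with label $(Nn+d)\lambda\beta_l$.

Let $N\to\infty$. Uniformly on $\mathcal K$, the coefficient of $tu_l$ tends to $\beta_l$. The coefficients of the old points, summed over copies, tend to those of $D$ with labels $y_i-\sum_l\beta_le^{tx_i^\top Mu_l}$. The weight of the new points in the AGOP tends to zero.

Now let $t\to\infty$. The changes in the old coefficients and gradients are at most $e^{-t^2/2+O(t)}$. In (6.1) at $M_0$, the diagonal terms of the new points sum to $S$, and all other terms involving them tend to zero. ∎

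## 7 Discussion

For radial kernels, the agreement between NFA-RFM and FACT-RFM observed in [1] must come from properties of the data. First-order optimality cannot explain it alone, because nearly identical predictors and gradients are compatible with every loss landscape. A positive theorem needs an assumption that excludes our datasets. Proposition 3.1(b) shows that bounds on the radius and the labels already give a one-sided comparison.

Theorem 5.1(b) also has a practical consequence. Convergence of FACT-RFM does not certify stationarity, so the residual $\mathsf{FACT}-M$ should be checked directly.

Our results have three limitations. The density argument gives no bound on the number of added points in terms of $\epsilon$. We control the loss on an arbitrarily large compact set of positive definite metrics, but not at singular ones. Finally, for inner-product kernels we prove only the pointwise statement of Section 6, and a description of all their possible landscapes remains open.

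## Appendix A: Proof of Theorem 4.1

A *lattice* is a discrete subgroup of $\mathbb R^d$, of any rank. A *character* is a homomorphism from a lattice to $\{\pm1\}$.

### A.1 Tapered lattices are flat

**Lemma A.1.** *For every lattice and character, $\vartheta_{\Lambda,\chi}\ge0$. If $\Lambda\ne\{0\}$, then for large $R$ there is a dataset with inputs $X=\{x\in\Lambda:|x|\le R\}$ and $|y|=1$ such that*

$$\|\Phi-g_{\Lambda,\chi}\|_r=O(R^{-1}),\qquad\|\mathsf{GOP}\|_r=O(R^{-2}),\qquad\sup_{x,M}|f_M(x)|=O(R^{-1/2}).$$

*Proof.* For $\Lambda=\{0\}$ we have $\vartheta=1$. Otherwise, let $y(x)=Z^{-1}\chi(x)\max(0,1-|x|/R)$, normalized in $\ell^2(\Lambda)$. Then $Z^2\ge c|X|$, so $|y|_\infty=O(R^{-1/2})$.

For $z\in\Lambda$, the function $y(\cdot-z)-\chi(z)y$ is supported on at most $2|X|$ points and is bounded by $|z|/(RZ)$. Its $\ell^2$ norm is therefore $O(|z|/R)$. Hence, for every exponentially decaying $h$ on $\Lambda$,

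$$h*y=\Big(\sum_z\chi(z)h(z)\Big)y+O(R^{-1})\quad\text{in }\ell^2(\Lambda).\tag{A.1}$$

Taking $h=K_M$ gives $0\le y^\top\mathbf Ky=\vartheta+O(R^{-1})$, so $\vartheta\ge0$.

Apply (A.1) to $K_M$ and its $M$-derivatives. This gives $(\mathbf K+\mu I)(gy)=y+O(R^{-1})$ in $C^r(\mathcal K;\ell^2(X))$. By (2.1) and Young's inequality, the $M$-derivatives of $\mathbf K$ have operator norms bounded independently of $R$. The same then holds for $(\mathbf K+\mu I)^{-1}$. Thus

$$\alpha=gy+O(R^{-1})\quad\text{in }C^r(\mathcal K;\ell^2(X)).$$

This proves the bound on $\Phi=y^\top\alpha$. It also gives $|\alpha|_\infty=O(R^{-1/2})$, and hence the bound on $f$.

The gradients at the inputs are the values of $(\nabla_xK_M)*\alpha$ on $X$. Since $\chi$ is even and $\nabla_xK_M$ is odd, the main term in (A.1) vanishes for $h=\nabla_xK_M$ and for its $M$-derivatives. The vector of all gradients is therefore $O(R^{-1})$ in $C^r(\mathcal K;\ell^2)$, which proves the bound on $\mathsf{GOP}$. ∎

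### A.2 Lattice losses generate every smooth function

**Proposition A.2.** *Every smooth $\Psi$ is a $C^r(\mathcal K)$ limit of finite sums $c+\sum_j\gamma_jg_{\Lambda_j,\chi_j}$ with $c\in\mathbb R$, $\gamma_j>0$ and $\Lambda_j\neq\{0\}$.*

The averaging in Step 3 below is modeled on the Rankin–Selberg method and on the power functions of harmonic analysis on positive matrices [10]. We use no theorem from that theory. We do use one standard fact from highest weight theory [11]: *a finite-dimensional polynomial representation of $GL_k(\mathbb R)$ is spanned by the $GL_k(\mathbb R)$-translates of the vectors fixed by all unit upper triangular matrices.*

*Proof.*

**1. Pass to the dual.** The sums form a convex cone. By Hahn–Banach, it suffices to show the following. If a continuous linear functional $\nu$ on $C^r(\mathcal K)$ satisfies

$$\nu(1)=0,\qquad\nu(g_{\Lambda,\chi})\ge0\quad\text{for all }\Lambda,\chi,$$

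then $\nu$ vanishes on every smooth function.

For $U\in\mathbb R^{d\times k}$ of rank $k$ and a smooth function $q$ of positive definite $k\times k$ matrices $Q$, put $\nu_U(q)=\nu(M\mapsto q(U^\top MU))$. We prove by induction on $k$ that every $\nu_U$ is zero. The case $k=0$ is $\nu(1)=0$, and the case $k=d$ is our goal.

Assume the claim for ranks below $k$, and fix $U$ of rank $k$. Norms of functions of $Q$ are taken on the compact set $U^\top\mathcal KU$.

**2. Remove the terms of lower rank.** Let $\Lambda\subset\mathbb R^k$ have full rank, let $\chi$ be a character, and write $g=g_{\Lambda,\chi}(Q)$. The hypothesis applied to $U\Lambda$ gives $\nu_U(g)\ge0$.

For a subspace $F$, let $\vartheta_F=\sum_{x\in\Lambda\cap F}\chi(x)K_Q(x)$. This is nonnegative by Lemma A.1, and

$$g=\frac1{\mu+\vartheta_F}-\sum_{x\in\Lambda\setminus F}\frac{\chi(x)K_Q(x)}{\mu+\vartheta_F}\,g.$$

Start with $F_0=\{0\}$. Substitute this identity repeatedly for the last factor $g$, each time enlarging $F$ by the new vector. With $F_i=\operatorname{span}(x_1,\dots,x_i)$, we get

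$$g=\sum_{j=0}^k(-1)^j\sum_{\substack{x_1,\dots,x_j\in\Lambda\\ \text{linearly independent}}}\frac{\prod_{i=1}^j\chi(x_i)K_Q(x_i)}{\prod_{i=0}^j(\mu+\vartheta_{F_i})}.\tag{A.2}$$

By (2.1), the series converges absolutely in $C^r$. A term with $j<k$ depends only on the restriction of $Q$ to $F_j$, so $\nu_U$ annihilates it by induction.

Let $\Gamma_\chi(\Lambda,Q)$ be the part of (A.2) with $j=k$. Let $\Gamma_+$ be $\Gamma_\chi$ for the trivial character, and let $\Gamma_-$ be the sum of $\Gamma_\chi$ over the other $2^k-1$ characters. Then, for every invertible $T$,

$$\nu_U(\Gamma_\pm(\Lambda,\cdot))\ge0,\qquad\Gamma_\pm(\Lambda,T^\top T)=\Gamma_\pm(T\Lambda,I).\tag{A.3}$$

**3. Average over lattices.** Take $\Lambda=T\mathbb Z^k$ with $T=\Delta N$, where $\Delta$ is positive diagonal and $N$ is unit upper triangular. The lattice depends on $N$ only modulo right multiplication by integer unit upper triangular matrices. We therefore let the entries of $N$ above the diagonal range over the fundamental domain $[-\frac12,\frac12)$, and use the measure

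$$dT=dN\prod_i\frac{d\Delta_{ii}}{\Delta_{ii}}.$$

On this quotient, $dT$ is invariant under left multiplication by any $\Delta_0N_0$. Indeed, $\Delta_0N_0\Delta N=(\Delta_0\Delta)(\Delta^{-1}N_0\Delta)N$, and $dN$ is Haar measure.

Define

$$\rho_j(T)=\prod_{i\ge j}T_{ii},\qquad w_a(T)=\prod_{j=1}^k\rho_j(T)^{a_j}\quad(a\in\mathbb R^k).$$

The weight $w_a$ is multiplicative in $T$. Let $Q=T_Q^\top T_Q$ be the Cholesky factorization, with $T_Q$ upper triangular. Subject to the convergence checked in Step 4, (A.3) gives

$$\int\Gamma_\pm(T\mathbb Z^k,Q)\,w_a(T)\,dT=\frac{c_\pm(a)}{w_a(T_Q)},\qquad c_\pm(a):=\int\Gamma_\pm(T\mathbb Z^k,I)\,w_a(T)\,dT.$$

Applying $\nu_U$, we obtain

$$c_\pm(a)\cdot\nu_U\big(w_a(T_Q)^{-1}\big)\ge0.\tag{A.4}$$

**4. Check convergence.** Put $E(T)=\prod_j(1+\rho_j)(1+\rho_j^{-1})$. Bound $(1+|x|)^{-2k}$ by the product of the factors $(1+|x^{(i)}|)^{-2}$ over the coordinates of $x$. Summing over the integer coordinates one at a time, starting with the first, gives

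$$\sum_{x\in T\mathbb Z^k}(1+|x|)^{-2k}\le C\prod_i(1+T_{ii}^{-1})\le C'E(T).\tag{A.5}$$

In particular, $\|\vartheta_F\|_r\le CE(T)$ for all $F$ and $\chi$.

Let $x_1,\dots,x_k\in T\mathbb Z^k$ be independent. Their projections onto coordinates $j,\dots,k$ span that space and lie in a lattice of covolume $\rho_j$. Hadamard's inequality therefore gives $\rho_j\le\prod_i(1+|x_i|)$ for every $j$. Together with (A.5), this yields, for $p\ge2k$,

$$\Sigma_p(T):=\sum_{\substack{x_1,\dots,x_k\\\text{independent}}}\ \prod_i(1+|x_i|)^{-p}\le C_pE(T)^k\prod_j(1+\rho_j)^{-(p-2k)/k}.$$

Each factor in the denominators of (A.2) is at least $\mu$, so $\|\Gamma_\pm(T\mathbb Z^k,\cdot)\|_r\le C_pE(T)^r\Sigma_p(T)$ for every $p\geq 2k$. Also, $dT=dN\prod_jd\rho_j/\rho_j$. It follows that

$$\int E^r\,\Sigma_p\,w_a\,dT<\infty\qquad\text{if all }a_j>k+r\text{ and }p\text{ is large enough}.\tag{A.6}$$

The bound is locally uniform in $a$. For such $a$, the integrals of Step 3 converge absolutely in $C^r$, inequality (A.4) is valid, and $c_\pm$ is continuous.

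**5. Find weights that give opposite signs.** Fix $a^0$ with all entries greater than $k+r$, and fix $p$ satisfying (A.6) for $a^0$. Take $a=a^0+(\tau,0,\dots,0)$ with $\tau$ large.

Consider pairs consisting of $T$ and an independent tuple $x_1,\dots,x_k\in T\mathbb Z^k$. Using counting measure on the tuples, define the finite positive measure

$$d\pi_\tau=\rho_1^\tau\prod_i\kappa(|x_i|)\;w_{a^0}(T)\,dT.$$

Then $c_\pm(a)=(-1)^k\int\varphi_\pm\,d\pi_\tau$, where

$$\varphi_\pm=\sum_\chi\frac{\chi(x_1+\dots+x_k)}{\prod_{i=0}^k(\mu+\vartheta_{F_i})}.$$

Here $Q=I$. The sum is over the trivial character for $\varphi_+$ and over the nontrivial characters for $\varphi_-$. We have $\varphi_+>0$ and $|\varphi_-|\le2^k\mu^{-k-1}$. We will show that $\int\varphi_-\,d\pi_\tau<0$ for large $\tau$.

**5a. The sign on good pairs.** Call a pair *good* if $\rho_1>\frac34\prod_i|x_i|$ and every $|x_i|>t_0$, where $t_0$ is chosen below.

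The number $|\det(x_1,\dots,x_k)|$ is a positive integer multiple of the covolume $\rho_1$, and it is at most $\prod_i|x_i|$. So a good tuple is a basis of the lattice. The characters then assign all possible signs to the $x_i$, and therefore

$$\sum_{\chi\ne1}\chi(x_1+\dots+x_k)=-1.$$

The matrix with columns $x_i/|x_i|$ has determinant of modulus greater than $3/4$ and norm at most $\sqrt k$. Its least singular value is thus at least some $\sigma>0$ depending only on $k$. Hence, for all $F$ and $\chi$,

$$|\vartheta_F-1|\le\sum_{v\in\mathbb Z^k\setminus\{0\}}\kappa(\sigma t_0|v|).$$

Fix $t_0$ so large that $\varphi_-\le-\frac12(1+\mu)^{-k-1}$ on every good pair.

**5b. An upper bound on the mass of bad pairs.** Let $m_\tau=\max_{t\ge0}t^\tau\kappa(t)$, attained at $t_\tau$. Since $\kappa>0$, we have $m_\tau>1$, and so $t_\tau>1$, for large $\tau$.

For large $\tau$ and all $t\ge0$,

$$t^\tau\kappa(t)(1+t)^p\le(1+\tau^2)^pm_\tau.$$

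For $t\le\tau^2$ this is immediate. For $t>\tau^2$, the left side is at most $1$ by exponential decay. For $t\le t_0$, the left side is also at most $C2^{-\tau}m_\tau$, because $m_\tau\ge(2t_0)^\tau\kappa(2t_0)$.

Every pair satisfies $\rho_1\le\prod_i|x_i|$. A bad pair either has $\rho_1\le\frac34\prod_i|x_i|$ or has some $|x_i|\le t_0$. In both cases,

$$\rho_1^\tau\prod_i\kappa(|x_i|)\le C(1+\tau^2)^{kp}(3/4)^\tau m_\tau^k\prod_i(1+|x_i|)^{-p}.$$

By (A.6), the bad pairs have mass at most $\tau^{O(1)}(3/4)^\tau m_\tau^k$.

**5c. A lower bound on the total mass.** Let $T'$ range over the matrices in our domain whose columns have length less than $1$ and whose determinant exceeds $0.9$. This set has positive measure. Take $T=t_\tau T'$, and let the tuple be the columns of $T$.

Since $\kappa$ is nonincreasing, $\rho_1^\tau\prod_i\kappa(|x_i|)\ge0.9^\tau m_\tau^k$. Moreover, $w_{a^0}(T)\ge w_{a^0}(T')$, and $dT$ is invariant under scaling. The total mass is therefore at least $c\,0.9^\tau m_\tau^k$.

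The fraction of mass on bad pairs thus tends to zero. Since $\varphi_-$ is bounded, Step 5a shows that $c_+(a)c_-(a)<0$ for large $\tau$.

**6. Close the induction.** By continuity, $c_+c_-<0$ on a nonempty open set of exponents $a$. On that set, (A.4) forces $\nu_U(w_a(T_Q)^{-1})=0$. This expression is an entire function of $a$, since $Q$ ranges over a compact set of positive definite matrices. It therefore vanishes for all $a$. So $\nu_U$ annihilates every monomial in the diagonal entries of $T_Q$.

Suppose that a polynomial $q$ satisfies $q(N^\top QN)=q(Q)$ for all unit upper triangular $N$. Writing $T_Q=\Delta N$ gives $q(Q)=q(\Delta^2)$, so $\nu_U(q)=0$. The same holds with $UP$ in place of $U$, for any $P\in GL_k(\mathbb R)$. Hence $\nu_U$ also annihilates $Q\mapsto q(P^\top QP)$.

By the fact from highest weight theory, these functions span the homogeneous polynomials of each degree. Polynomials approximate smooth functions in $C^r$ on compact sets. Therefore $\nu_U=0$. ∎

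### A.3 Assembling the dataset

Apply Proposition A.2 with order $r+1$ and a small tolerance. This gives finitely many triples $(\gamma_j,\Lambda_j,\chi_j)$, independent of $R$. For each $j$, take the dataset of Lemma A.1, multiply its labels by $\sqrt{\gamma_j}$, and translate it by $3jRe_1$.

The union has radius $O(R)$, and $|y|^2=\sum_j\gamma_j$. It has polynomially many points in $R$, and different parts are at distance at least $R$. By (2.1), the errors in the proof of Lemma 2.1 are at most $R^{O(1)}e^{-cR}$.

Lemma A.1 now gives $\Phi=\sum_j\gamma_jg_{\Lambda_j,\chi_j}+O(R^{-1})$ in $C^{r+1}(\mathcal K)$, together with the stated bounds on $\mathsf{GOP}$ and $f$. Proposition 3.1(a) gives the bound on $\mathsf{FACT}$. This proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 5.1

**1. Prescribe the gradient at one point.** For $b\in\mathbb R^d$, we construct a dataset with $f_M(0)=0$ and with $\|\nabla_xf_M(0)-b\|_1$ arbitrarily small.

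On $\Lambda=h\mathbb Z^d$, take the labels $b^\top x$ and put $\vartheta=\sum_{z\in\Lambda}K_M(z)$. Since $K_M$ is even, the infinite linear system has the solution $\alpha^\infty(x)=b^\top x/(\mu+\vartheta)$. The corresponding gradient at the origin is

$$-\frac{\sum_{x\in\Lambda}(b^\top x)\nabla_xK_M(x)}{\mu+\vartheta}\ \xrightarrow[h\to0]{}\ -\frac{\int(b^\top x)\nabla_xK_M(x)\,dx}{\int K_M(x)\,dx}=b.$$

The Riemann sums converge together with their $M$-derivatives, and the last equality is integration by parts. Fix a small $h$.

Let $\Pi$ denote restriction to $\{|x|\le R\}$, and let $\alpha^R$ solve the system on that finite set. Then

$$(\mathbf K+\mu I)(\alpha^R-\Pi\alpha^\infty)=\Pi\big(K_M*(1-\Pi)\alpha^\infty\big).$$

Use the norm $|\omega\alpha|_{\ell^2}$ with $\omega(x)=(1+\delta|x|)^{-d-1}$, in which $\alpha^\infty$ is finite. Conjugating $\mathbf K$ by $\omega$ changes it, in operator norm, by at most

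$$\sum_{z\in\Lambda}K_M(z)\big((1+\delta|z|)^{d+1}-1\big).$$

This is less than $\mu/2$ for small $\delta$. So $(\mathbf K+\mu I)^{-1}$ is bounded in the weighted norm, uniformly in $R$ and $M$. By (2.1), convolution with $K_M$ or with its $M$-derivatives is bounded as well.

It follows that $\alpha^R\to\alpha^\infty$ in the weighted norm, together with first $M$-derivatives. By (2.1) again, the gradients at the origin converge in $\|\cdot\|_1$. Finally, the inputs are symmetric and the labels are odd, so $f_M(0)=0$.

**2. Prescribe the AGOP and the loss together.** Choose $b_1,\dots,b_d$ with $\frac1d\sum_jb_jb_j^\top=B^{1/s}$, and take the corresponding datasets $D_j$ from Step 1. Add to each $D_j$ a number $N$ of copies of the input $0$ with label $0$. Since $f_M(0)=0$, these points receive zero coefficients. They change neither the predictor nor $\Phi_{D_j}$.

Given a smooth $V$, apply Theorem 4.1 to $\Psi=V-\operatorname{tr}M-\sum_j\Phi_{D_j}$, which does not depend on $N$. Next take $N$ large, and then place the $d+1$ datasets far apart. By Lemma 2.1, we can make both

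$$\|L-V-c_0\|_2\qquad\text{and}\qquad\|\mathsf{AGOP}-B^{1/s}\|_1$$

arbitrarily small. The NFA update is then a contraction of the convex set $\mathcal K$ into a small ball around $B$. So NFA-RFM converges to a matrix $B'$ arbitrarily close to $B$.

**3. Analyze FACT-RFM on a quadratic loss.** Write $\mathsf{FACT}=MH$, where $H=I-\nabla_ML$. The updates (2.2) become

$$M\leftarrow(MH^2M)^{1/2}\qquad\text{and}\qquad M\leftarrow\big((MHM)^2\big)^{1/4}.\tag{B.1}$$

Both are unchanged if $H$ is replaced by $-H$.

Let $V_0=\frac\eta2\|M-A\|_F^2$ with $0<\eta<1/(2\ell)$. The corresponding field $H_0=I-\eta(M-A)$ is positive definite on $\mathcal K$. Starting from $I$, the iterates of (B.1) are diagonal in an eigenbasis of $A$. The entry $m$ corresponding to an eigenvalue $a_i$ of $A$ evolves by

$$m\leftarrow m\big(1-\eta(m-a_i)\big)^\gamma,$$

where $\gamma=1$ for the first update and $\gamma=\frac12$ for the second. Each step moves $m$ toward $a_i$ by a fraction between $\eta/(3\ell)$ and $\frac12$ of the remaining distance. Both orbits therefore stay in the interior of $\mathcal K$ and converge to $A$.

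In the same basis, the derivative of the update at $A$ multiplies entry $(i,j)$ by

$$1-\frac{2\gamma\eta\,a_ia_j}{a_i+a_j}\in(0,1).$$

So both updates are contractions near $A$.

Each iterate is analytic in $\eta$ and equals $I\ne B$ at $\eta=0$. After excluding countably many values of $\eta$, neither orbit visits $B$. Since $A\ne B$, the closure of the two orbits also misses $B$.

**4. Choose the two losses.** Let $\beta$ be a smooth function with values in $[0,1]$ that equals $1$ at $B$ and vanishes near the closure of the orbits. Choose $C_0>\max_{\mathcal K}(V_0+2\operatorname{tr}M)+2/\epsilon$, and set

$$V_1=(1-\beta)V_0+\beta C_0,\qquad V_2=(1-\beta)(2\operatorname{tr}M-V_0)-\beta C_0.$$

On $\mathcal K$, the function $V_1$ has a unique, nondegenerate minimum at $A$ and attains its maximum at $B$. The function $V_2$ attains its minimum at $B$. Also, $V_1(B)-V_1(A)$ and $V_2(A)-V_2(B)$ both exceed $2/\epsilon$. Near the orbits, $V_1$ gives the field $H_0$ and $V_2$ gives the field $-H_0$.

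Apply Step 2 to each of $V_1$ and $V_2$, with a small enough error.

- For $V_1$, the loss $L$ is strongly convex near $A$ and has a unique minimizer $A'$ on $\mathcal K$. This point is close to $A$, and $H(A')=I$.
- For $V_2$, the function $2\operatorname{tr}M-L$ is $C^2$-close to $V_0$ near $A$, up to a constant. It has a critical point $A'$ close to $A$. There $H(A')=-I$, so $\mathsf{FACT}(A')=-A'$.

In both cases $A'$ is a fixed point of (B.1). Near the orbits, the actual updates are $C^1$-close to those of Step 3. They are therefore contractions on a fixed ball around $A$, and the actual iterates enter that ball after finitely many steps. So both versions of FACT-RFM converge to $A'$.

The inequalities for $L(A')$ and $L(B')$ follow from those for $V_1$ and $V_2$, because $L-c_0$, $A'$ and $B'$ are arbitrarily close to $V_i$, $A$ and $B$. ∎
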